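# Calibration and Bayesian Learning: The Size of the Exceptional Set of Games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bayesian players who know only their own payoffs repeat a finite game. Turdaliev showed that, if they are myopic, their beliefs pass a given calibration test at Lebesgue almost every payoff vector. We determine how large the exceptional set can be. Let $d$ be the number of payoff entries, and let the prior have a density bounded away from zero. The games at which a test collects at least $r$ bits of evidence per period against the beliefs form a set of Hausdorff dimension at most $d-r/(1+r)$, for any numbers of players and actions. The bound is attained for every $r$. It follows from an inequality that extends the almost-sure theorem to games drawn from singular distributions, to tests correlated with the game, and to discount factors below $1/2$. The number $1/2$ cannot be raised.

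JEL classification numbers: C10, C72, D83

## 1 Introduction

Players who do not know each other's payoffs can come to hold equilibrium beliefs by watching each other play. Jordan (1991) proved this for myopic Bayesian players with a common product prior, and Jordan (1995) treated players who discount the future. Convergence of beliefs does not settle whether the beliefs are good forecasts. When the limit equilibrium is mixed, the forecasts remain mixed, although almost every game produces one deterministic path of play. Foster and Young (2001) showed that such failures of prediction can be unavoidable for rational players.

Calibration (Dawid 1982, Kalai *et al.* 1999) is a way to judge forecasts along a single path. An inspector selects periods and events on the basis of past play. She then compares the frequency of the selected events with their average forecast probability. Jordan (1997) showed that overall frequencies and average forecasts agree in the limit at almost every game; see also Nyarko (1994). Turdaliev (1999) extended this to arbitrary tests. He found that on a set of games of positive measure some test is failed. His main theorem says that if the game is drawn from a prior equivalent to Lebesgue measure, and the test is drawn independently, then the test is passed with probability one.

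That theorem says only that the exceptional games form a null set. It is silent if Nature's distribution is singular, or if the inspector's knowledge of the payoffs confines them to a null set. It also requires myopia. This paper addresses all three points.

Our main result (Proposition 2) lets Nature use any distribution $\nu$ of dimension greater than $d-1$, where $d$ is the dimension of the space of games. The players may have any product prior and any discount factors below $1/2$. We measure the evidence collected by a test in bits. Up to logarithmic terms, the evidence after $t$ periods is at most the log-likelihood ratio of $\nu$ against the prior on the first $\gamma t$ binary digits of the payoffs, for an explicit constant $\gamma$. Turdaliev's theorem is a case in which this ratio stays bounded.

The inequality determines the largest possible size of the exceptional set. Suppose the players are myopic and the prior has a density bounded away from zero. Then the games at which a test collects at least $r$ bits per period have Hausdorff dimension at most
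$$d-\frac{r}{1+r}.$$
In $2\times2$ games the frequency test attains this value for every $r>0$ and every Bayesian learning process whose prior density is also bounded above. In larger games it attains it under a suitable prior. In terms of the usual calibration error, an error of $\varepsilon$ in a test that checks every period confines the game to a set of codimension at least $2\varepsilon^2/\ln 2+O(\varepsilon^4)$. The constant $2/\ln2$ is best possible.

Matching pennies explains the formula. There a player's behavior is governed by one number, the belief at which she is indifferent. Each action reveals on which side of the current forecast this number lies, so $t$ periods cut its range into $2^t$ intervals. Most action sequences use the two actions about equally often. If the forecasts are so uneven that such a sequence yields $rt$ bits of evidence, its interval has length about $2^{-(1+r)t}$. These intervals define a set of dimension $1/(1+r)$, and the other $d-1$ coordinates are free.

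The main step is to show that larger games are no worse. With many players and actions there are far more than $2^t$ histories, and the sets of payoffs that produce them can be very thin. Nevertheless, the volume of the games at which a payoff change of size $\rho$ can alter the first $t$ periods of myopic play is at most a constant times $2^t\rho$ (Lemma 2).

Several ingredients come from elsewhere. Dimension formulas for sequences with atypical frequencies go back to Eggleston (1949) and Billingsley (1960). Lutz (2003, 2008) relates dimension to the growth of martingales and to relative entropy, and the matching pennies calculation has the form of his divergence formula. These results concern sequence spaces, whereas our sets lie in the Euclidean space of payoffs and are coded by equilibrium play. Lehrer and Smorodinsky (1996) and Sandroni (1998) weaken absolute continuity in theorems on merging. Their conditions are imposed on distributions of play, and ours on distributions of payoffs. Belot (2013) shows that, in the space of sequences, failure of calibration is typical in the sense of category. The translation argument in Lemma 2 was suggested by the method of Lawlor and Morgan (1994) for area-minimizing surfaces, and Lemma 3 is a version of the inequality of Hoeffding (1963).

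Section 2 sets out the model and the earlier results we need. Section 3 states and proves the new results, with two proofs deferred to the appendices. Section 4 discusses what remains open.

## 2 Preliminaries

There are $n\ge2$ players. Player $i$ has a finite action set $S_i$ with at least two elements. Write $S=\prod_iS_i$ and $S_{-i}=\prod_{j\ne i}S_j$. A payoff function is a point of the Euclidean unit ball $U\subset\mathbb R^S$, and a game is a point $g=(u_i)_i$ of
$$G=U^n\subset\mathbb R^d,\qquad d=n|S|.$$
Lebesgue measure on $\mathbb R^d$ is denoted by $m$. Let $H^t=S^t$ and $H^\infty=S^{\mathbb N}$, and let $h^t$ denote the first $t$ periods of $h\in H^\infty$.

Player $i$ has a discount factor $\beta_i\in[0,1)$, and $\beta=\max_i\beta_i$. The model of Jordan (1991) and Turdaliev (1999) is the case $\beta=0$. Throughout, $\log$ is the logarithm to base 2.

**Definition 2.1** *A learning process $e$ is a family of maps $e_{it}:H^t\to\Delta(S_{-i})$. For $u\in\mathbb R^S$ and $a\in S_i$, let $\pi_i(h^t,a;u)$ be the supremum of*
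$$E\Big[(1-\beta_i)\sum_{k\ge0}\beta_i^k\,u(h_{t+1+k})\Big]$$
*over the strategies of player $i$ that choose $a$ after $h^t$, when the opponents' actions after each $h^\tau$ are drawn from $e_{i\tau}(h^\tau)$. The set $BRH(e,g)$ of best-response histories consists of those $h$ for which $h_{i,t+1}$ maximizes $\pi_i(h^t,\cdot\,;u_i)$ for all $i$ and $t\ge0$.*

**Definition 2.2** *Let $\phi$ be a Borel probability measure on $G\times H^\infty$ with marginals $\phi_G$ (the prior) and $\phi_H$. A learning process $e$ is a sophisticated Bayesian learning process (SBLP) induced by $\phi$ if:*

- *(i) $\phi_G$ is a product measure over the players;*
- *(ii) whenever $\phi_H(h^t)>0$, the distribution $\phi_H(\cdot\mid h^t)$ of the next action profile is a product over the players;*
- *(iii) $e_{it}(h^t)$ is the marginal on $S_{-i}$ of a forecast $e_t(h^t)\in\Delta(S)$, which equals $\phi_H(\cdot\mid h^t)$ whenever $\phi_H(h^t)>0$;*
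- *(iv) $h\in BRH(e,g)$ for $\phi$-almost every $(g,h)$.*

The functions $\pi_i$ are continuous in $u$, so the graph of $BRH(e,\cdot)$ is closed. Hence (iv) is equivalent to the usual requirement on the support of $\phi$.

A calibration test is a pair $c=(C,D)$ that assigns to each finite history a decision $C(h^t)\in\{0,1\}$ and an event $D(h^t)\subset S$. The set $\mathcal C$ of tests carries the product topology. Period $t$ is *checked* if $C(h^{t-1})=1$. Let $N_t$ be the number of checked periods up to $t$. If $N_t>0$, put
$$f_t=\frac1{N_t}\sum_{\tau<t}C(h^\tau)\,\mathbf 1\{h_{\tau+1}\in D(h^\tau)\},\qquad \bar e_t=\frac1{N_t}\sum_{\tau<t}C(h^\tau)\,e_\tau(h^\tau)(D(h^\tau)).$$
The calibration error is $\zeta_t=f_t-\bar e_t$.

**Definition 2.3** *The SBLP $e$ $g$-passes $c$ if $\zeta_t\to0$ along every $h\in BRH(e,g)$ on which $N_t\to\infty$.*

To grade failures we use the relative entropy
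$$\mathrm{kl}(f,p)=f\log\frac fp+(1-f)\log\frac{1-f}{1-p}\in[0,\infty].$$

**Definition 2.4** *The evidence collected by $c$ along $h^t$ is $L_t=L(h^t)=N_t\,\mathrm{kl}(f_t,\bar e_t)$, with $L_t=0$ if $N_t=0$. The rate of evidence at $g$ is*
$$R(c,g)=\sup_{h\in BRH(e,g)}\ \limsup_{t\to\infty}\frac{L_t}{t}.$$

The evidence is finite when $\phi_H(h^t)>0$. By Pinsker's inequality,
$$L_t\ge\frac{2}{\ln2}\,N_t\,\zeta_t^2.\tag{1}$$

**Definition 2.5** *For $s\in S$, let $A(h^t,s)$ be the set of $g\in\mathbb R^d$ at which, for every $i$, the action $s_i$ is the only maximizer of $\pi_i(h^t,\cdot\,;u_i)$. The cell of $h^t$ is*
$$V(h^t)=\bigcap_{\tau<t}A(h^\tau,h_{\tau+1}),\qquad V(h^0)=\mathbb R^d.$$
*We call it a cell of length $t$.*

Cells are open, and cells of the same length are disjoint. If $g\in V(h^t)$, every best-response history of $g$ begins with $h^t$. So (iv) gives
$$\phi_G(V(h^t))\le\phi_H(h^t).\tag{2}$$

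Let $G^1$ be the Borel set of games that lie in a cell of every length. On $G^1$ the best-response history is unique and depends continuously on $g$. Consequently $N_t$, $\zeta_t$, $L_t$ and $R$ are Borel functions of $(c,g)$ on $\mathcal C\times G^1$.

We write $\dim E$ for the Hausdorff dimension of a set $E$. A *cube of level $k$* is a half-open dyadic cube of side $2^{-k}$, and $Q_k(g)$ is the one that contains $g$.

**Definition 2.6** *For a Borel probability measure $\nu$ on $G$, let*
$$\dim\nu=\inf\{\dim E\mid E\text{ Borel},\ \nu(E)>0\},\qquad I_k(g)=\log\frac{\nu(Q_k(g))}{\phi_G(Q_k(g))}.$$

For $\nu$-almost every $g$, the number $I_k(g)$ is defined and lies in $(-\infty,\infty]$. It is the log-likelihood ratio of $\nu$ against the prior when the payoffs are observed to $k$ binary places. If $\nu\ll m$, then $\dim\nu=d$.

The next two theorems are used only in Appendix A. The third is the one we improve.

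**Theorem 1 (Jordan 1991, Proposition 2.6 and Theorem 3.2)** *Let $\beta=0$. Every product probability measure on $G$ is the prior of some SBLP. For every SBLP and $\phi$-almost every $(g,h)$, all cluster points of $e_t(h^t)$ are Nash equilibria of $g$.*

**Theorem 2 (Dawid 1982)** *For every SBLP and every test, $\zeta_t\to0$ for $\phi_H$-almost every $h$ on which $N_t\to\infty$.*

**Theorem 3 (Turdaliev 1999, Proposition 3)** *Let $\beta=0$, let $e$ be a SBLP whose prior is equivalent to Lebesgue measure on $G$, and let $\psi$ be a Borel probability measure on $\mathcal C$. Then $e$ $g$-passes $c$ for $\psi\times\phi_G$-almost every $(c,g)$.*

We also need two facts about dimension.

**Theorem 4 (see Mattila 1995, Theorems 8.8 and 7.7)** *Let $\sigma>0$.*

- *(a) A Borel subset of a Euclidean space has positive $\sigma$-dimensional Hausdorff measure if and only if it carries a probability measure that gives each ball of radius $\rho$ a mass at most a constant times $\rho^\sigma$. Such a measure vanishes on sets of dimension less than $\sigma$.*
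- *(b) Let $E\subset\mathbb R\times\mathbb R^{d-1}$. If the sections $\{x\mid(x,z)\in E\}$ have dimension at least $\sigma$ for all $z$ in a set of positive Lebesgue measure, then $\dim E\ge d-1+\sigma$.*

## 3 Results

We begin by showing that the null set in Theorem 3 can be large. Label two actions of each player $a$ and $b$. Let $G^D$ be the set of games in which:

- $a$ is strictly dominant for each player $i\ge3$;
- for players 1 and 2, every action other than $a$ and $b$ is strictly dominated by $a$.

Let $G^{MP}$ be the open set of games in $G^D\cap\operatorname{int}G$ whose remaining $2\times2$ game is of the matching pennies type: player 1 strictly prefers to match and player 2 strictly prefers to mismatch. Consider the following condition on the prior.

**(P)** *The prior has a bounded density, this density is bounded away from zero on $G^{MP}$, and $\phi_G(G^D)=1$.*

For $2\times2$ games $G^D=G$, so (P) holds whenever the density is bounded above and away from zero. For any numbers of players and actions, the uniform distribution on $G^D$ is a product measure that satisfies (P).

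**Proposition 1** *Let $\beta=0$ and let $e$ be a SBLP whose prior satisfies (P). Let $p^*\in(0,1/2]$, and let $Z$ be a set of periods of density zero. Consider the games in $G^{MP}$ that have a unique best-response history, along which:*

- *(i) the frequency with which player 1 plays $a$ tends to $1/2$;*
- *(ii) the forecast probability that she plays $a$ is eventually below $p^*$;*
- *(iii) she plays $a$ in all but finitely many periods of $Z$.*

*These games form a set of dimension at least*
$$d-1+\frac1{1+\mathrm{kl}(1/2,p^*)}.$$

The proof is in Appendix A.

We now turn to the positive results. For $\beta<1/2$ define
$$\Lambda=\begin{cases}2&\text{if every player has two actions,}\\[2pt] \dfrac{2-2\beta}{1-2\beta}&\text{otherwise,}\end{cases}\qquad\ell=\log\Lambda.$$
For myopic players, $\Lambda=2$ and $\ell=1$ in both cases. The next two lemmas hold for every learning process, Bayesian or not.

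**Lemma 1** *Let $\beta<1/2$. There are a compact convex set $B\subset\mathbb R^d$ containing $(1-2\beta)[-1,1]^d$, vectors $v_s\in B$ for $s\in S$, and a number $\kappa>0$ with $1+1/\kappa=\Lambda$, such that for every learning process and every $h^t$:*

- *(a) $A(h^t,s)+\lambda(v_s+\kappa B)\subset A(h^t,s)$ for all $s\in S$ and $\lambda\ge0$;*
- *(b) the sets $A(h^t,s)$, $s\in S$, partition $\mathbb R^d$ up to a Lebesgue null set.*

**Proof.** Fix $i$ and $a\in S_i$, and call $\{s\mid s_i=a\}$ row $a$. A strategy of player $i$ yields the payoff $\langle\mu,u\rangle$, where $\mu\in\Delta(S)$ is the expected discounted distribution of action profiles. This distribution does not depend on $u$. It gives row $a$ a mass of at least $1-\beta$ if the strategy starts with $a$, and at most $\beta$ if it starts with another action.

Let $\mathcal K_a$ be the convex cone of all $z\in\mathbb R^S$ such that $\langle\mu,z\rangle\ge0$ whenever $\mu\in\Delta(S)$ gives row $a$ a mass of at least $1-\beta$, and $\langle\mu,z\rangle\le0$ whenever it gives row $a$ a mass of at most $\beta$. Adding $z\in\mathcal K_a$ to $u$ does not lower $\pi_i(h^t,a;u)$, and does not raise $\pi_i(h^t,a';u)$ for $a'\ne a$. So if $a$ was the only maximizer, it remains so.

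Let $w_a\in\mathbb R^S$ equal $1$ on row $a$ and $-1$ elsewhere. Then $\langle\mu,w_a\rangle\ge1-2\beta$ for $\mu$ of the first kind, and $\langle\mu,w_a\rangle\le-(1-2\beta)$ for $\mu$ of the second kind. Hence
$$w_a+(1-2\beta)[-1,1]^S\subset\mathcal K_a.\tag{3}$$
Put $v_s=(w_{s_1},\dots,w_{s_n})$. By (3), part (a) holds with $B=[-1,1]^d$ and $\kappa=1-2\beta$.

If every player has two actions, then $w_b=-w_a$. In this case let $B_i$ be the convex hull of $\{w_a,w_b\}\cup(1-2\beta)[-1,1]^S$. The set $w_a+B_i$ is the convex hull of $2w_a$, $0$ and the left side of (3), so it lies in $\mathcal K_a$. Likewise $w_b+B_i\subset\mathcal K_b$. Thus (a) holds with $B=\prod_iB_i$ and $\kappa=1$.

Finally, adding $\lambda w_a$ to $u$ raises $\pi_i(h^t,a;u)-\pi_i(h^t,a';u)$ by at least $2\lambda(1-2\beta)$. The set where this difference vanishes therefore meets each line parallel to $w_a$ at most once. By Fubini's theorem it is null, which gives (b). ■

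**Lemma 2** *Let $\beta<1/2$ and let $e$ be a learning process.*

- *(a) There is a constant $\Gamma$, depending only on the action sets and $\beta$, such that for all $t,k\ge0$ at most $\Gamma\Lambda^t2^{k(d-1)}$ cubes of level $k$ meet $G$ without being contained in a cell of length $t$.*
- *(b) For $\gamma>0$, let $W_\gamma$ be the set of $g\in G$ such that, for infinitely many $t$, the cube $Q_{\lceil\gamma t\rceil}(g)$ is contained in no cell of length $t$. Then $\dim W_\gamma\le d-1+\ell/\gamma$.*
- *(c) $\dim(G\setminus G^1)\le d-1$.*

**Proof.** For an open set $K$ and $\rho>0$, let $K^\rho=\{g\mid g+\rho B\subset K\}$. This is an open subset of $K$.

Fix $h^t$ and write $A_s=A(h^t,s)$. Take $g\in K^{\Lambda\rho}\cap A_s$ and put $g'=g+(\rho/\kappa)v_s$. Then
$$g'+\rho B=g+(\rho/\kappa)(v_s+\kappa B).$$
This set lies in $A_s$ by Lemma 1(a). Since $B$ is convex and contains $v_s$, it also lies in $g+\Lambda\rho B$, and hence in $K$. Thus a translate of $K^{\Lambda\rho}\cap A_s$ is contained in $(K\cap A_s)^\rho$. Taking volumes, summing over $s$ and using Lemma 1(b), we obtain
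$$\sum_{s\in S}m\big((K\cap A_s)^\rho\big)\ge m(K^{\Lambda\rho}).\tag{4}$$

Choose $M$ so that $K_0=\operatorname{int}(MB)$ contains $[-2,2]^d$, and put $K(h^t)=K_0\cap V(h^t)$. For $\rho'<M$, the set $K_0^{\rho'}$ contains $\operatorname{int}((M-\rho')B)$. Applying (4) $t$ times therefore gives
$$\sum_{h^t\in H^t}m\big(K(h^t)^\rho\big)\ge m\big(K_0^{\Lambda^t\rho}\big)\ge m(K_0)\Big(1-\frac{d\Lambda^t\rho}{M}\Big).$$
The sets $K(h^t)^\rho$ are disjoint subsets of $K_0$. Hence
$$m\Big(K_0\setminus\bigcup_{h^t\in H^t}K(h^t)^\rho\Big)\le\frac{d\,m(K_0)}{M}\,\Lambda^t\rho.\tag{5}$$

Take $\rho=2^{-k}/(1-2\beta)$, and let $Q$ be a cube of level $k$ that meets $G$. Then $Q\subset K_0$, and $Q\subset g+\rho B$ for every $g\in Q$. If $Q$ is contained in no cell of length $t$, it must therefore lie in the set on the left of (5). Since $m(Q)=2^{-kd}$, part (a) follows.

For any $t_0$, the set $W_\gamma$ is covered by the cubes counted in (a) with $t\ge t_0$ and $k=\lceil\gamma t\rceil$. The sum of the $\sigma$-th powers of their diameters is at most a constant times
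$$\sum_{t\ge t_0}2^{t(\ell-\gamma(\sigma-d+1))}.$$
If $\sigma>d-1+\ell/\gamma$, this tends to zero as $t_0\to\infty$. This proves (b). Part (c) follows because $G\setminus G^1\subset W_\gamma$ for every $\gamma$. ■

The next lemma is the only place where the positive results use Bayes' rule.

**Lemma 3** *Let $e$ be a SBLP and $c$ a test. For $N\ge1$, let $\mathcal T_N$ be the set of finite histories of positive $\phi_H$-probability whose last period is the $N$-th checked period. Then*
$$\sum_{h^t\in\mathcal T_N}\phi_H(h^t)\,\frac{2^{L(h^t)}}{(1+L(h^t))^2}\le7(N+1).$$

The proof is in Appendix B. We can now state the main result.

**Proposition 2** *Let $\beta<1/2$ and let $e$ be a SBLP with an arbitrary prior. Let $\nu$ be a Borel probability measure on $G$ with $\dim\nu>d-1$, and let*
$$\gamma>\frac{\ell}{\dim\nu-(d-1)}.$$
*Fix a test $c$. Then $\nu$-almost every game $g$ has a unique best-response history, and in all but finitely many checked periods $t$ of that history*
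$$L_t-2\log(1+L_t)\le I_{\lceil\gamma t\rceil}(g)+3\log N_t\tag{6}$$
*and*
$$\zeta_t^2\le\ln 2\cdot\frac{I_{\lceil\gamma t\rceil}(g)+3\log N_t+3}{N_t}.\tag{7}$$
*The inequalities are regarded as true when $I_{\lceil\gamma t\rceil}(g)=\infty$.*

**Proof.** By Lemma 2(b) and the choice of $\gamma$, we have $\dim W_\gamma<\dim\nu$. So $\nu(W_\gamma)=0$.

For $h^t\in\mathcal T_N$, call a cube $Q$ of level $\lceil\gamma t\rceil$ *light for $h^t$* if $Q\subset V(h^t)$ and
$$\nu(Q)\le\phi_G(Q)\,\frac{2^{L(h^t)}}{N^3(1+L(h^t))^2}.$$
Let $E_N$ be the union of the cubes that are light for some $h^t\in\mathcal T_N$. The light cubes for a given $h^t$ are disjoint subsets of $V(h^t)$. By (2) and Lemma 3,
$$\nu(E_N)\le\frac1{N^3}\sum_{h^t\in\mathcal T_N}\phi_G(V(h^t))\frac{2^{L(h^t)}}{(1+L(h^t))^2}\le\frac{7(N+1)}{N^3}.$$
By the Borel–Cantelli lemma, $\nu$-almost every $g$ belongs to only finitely many $E_N$.

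Take such a $g$ outside $W_\gamma$, with all $I_k(g)$ defined. It has a unique best-response history $h$, and $Q=Q_{\lceil\gamma t\rceil}(g)$ is contained in $V(h^t)$ for all large $t$. If only finitely many periods are checked, there is nothing to prove.

Otherwise let $t$ be a large checked period. If $\phi_G(Q)=0$, then $I_{\lceil\gamma t\rceil}(g)=\infty$. If $\phi_G(Q)>0$, then $h^t\in\mathcal T_{N_t}$ by (2), and $Q$ is not light for $h^t$ because $g\notin E_{N_t}$. Taking logarithms gives (6).

Inequality (7) follows from (6), from (1), and from the bound $L-2\log(1+L)\ge L/2-3$ for $L\ge0$. ■

To apply the proposition we need to bound $I_k$. Say that the prior *dominates Lebesgue measure on* an open set $O\subset G$ if there is $\alpha>0$ such that $\phi_G(E)\ge\alpha m(E)$ for all Borel $E\subset O$. If this holds and $\nu(O)=1$, then
$$\limsup_{k\to\infty}\frac{I_k(g)}k\le d-\dim\nu\qquad\text{for $\nu$-almost every }g.\tag{8}$$
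To see this when $\dim\nu>0$, let $0\le\sigma<\dim\nu$. At most $2^{k\sigma}$ cubes of level $k$ have $\nu$-measure $2^{-k\sigma}$ or more. The points that lie in infinitely many such cubes form a set of dimension at most $\sigma$, which is $\nu$-null. At every other $g\in O$ we have $I_k(g)\le k(d-\sigma)-\log\alpha$ for large $k$. When $\dim\nu=0$, the same bound with $\sigma=0$ is immediate.

**Corollary 1** *Let $\beta<1/2$ and let $e$ be a SBLP. Let $\chi$ be a Borel probability measure on $\mathcal C\times G$, and let $\nu_c$ be the conditional distribution of the game given the test. Then $e$ $g$-passes $c$ for $\chi$-almost every $(c,g)$ in each of the following cases.*

- *(a) For almost every $c$, $\nu_c\ll\phi_G$ and $\dim\nu_c>d-1$.*
- *(b) The prior dominates Lebesgue measure on $\operatorname{int}G$, $\dim\nu_c=d$ for almost every $c$, and $\chi$-almost surely $\liminf N_t/t>0$ along the best-response history.*

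**Proof.** By Lemma 2(c), $\chi(\mathcal C\times G^1)=1$, and on this set passing is a Borel event. So it suffices to fix $c$ and apply (7) with $\nu=\nu_c$.

In case (a), $2^{I_k}$ is a nonnegative martingale under $\phi_G$. It is therefore bounded in $k$ almost surely under $\phi_G$, and so also under $\nu_c$. Thus $\zeta_t^2=O(\log N_t/N_t)$ when $N_t\to\infty$.

In case (b), the boundary of $G$ is $\nu_c$-null, and (8) gives $I_{\lceil\gamma t\rceil}\le o(t)=o(N_t)$. ■

Theorem 3 is contained in case (a), with $\beta=0$ and $\nu_c=\phi_G$.

For an example outside its scope, let the prior dominate Lebesgue measure on $\operatorname{int}G$, and let the game be uniform on a dyadic cube inside $G$. Before choosing her test, the inspector is told the binary digits of all payoffs in places $1,4,9,16,\dots$. Given this information, the distribution of the game is singular, has dimension $d$, and satisfies $I_k\le O(\sqrt k)$. By (7), her test is almost surely passed provided $N_t/\sqrt t\to\infty$.

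We now bound the exceptional set. A single test is the case in which $\psi$ below is a point mass.

**Proposition 3** *Let $\beta<1/2$, and let $e$ be a SBLP whose prior dominates Lebesgue measure on an open set $O\subset G$. Let $\psi$ be a Borel probability measure on $\mathcal C$, and let $r>0$. Then there is a set $E\subset O$ with*
$$\dim E\le d-\frac r{r+\ell}$$
*such that, at every $g\in O\setminus E$, we have $R(c,g)<r$ for $\psi$-almost every $c$.*

**Proof.** Let $E'$ be the Borel set of $g\in O\cap G^1$ for which $\psi\{c\mid R(c,g)\ge r\}>0$. Put $E=E'\cup(O\setminus G^1)$. By Lemma 2(c), it suffices to bound $\dim E'$.

Suppose that $\dim E'>d-\delta$ for some $\delta$ with $0<\delta<r/(r+\ell)$. By Theorem 4(a), $E'$ carries a probability measure $\nu$ with $\dim\nu\ge d-\delta$. The restriction on $\delta$ allows us to choose $\gamma$ with
$$\frac\ell{1-\delta}<\gamma<\frac r\delta.$$

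Fix $c$. By (6) and (8), for $\nu$-almost every $g$ we have $L_t\le(\gamma\delta+o(1))t$ along the checked periods. Between checks $L_t$ is constant. It is also finite, by (2), because $V(h^t)$ is a neighborhood of $g\in O$. Hence $R(c,g)\le\gamma\delta<r$ for $\nu$-almost every $g$.

This holds for every $c$. By Fubini's theorem, $\psi\{c\mid R(c,g)\ge r\}=0$ for $\nu$-almost every $g$. This contradicts $\nu(E')=1$. ■

In particular, let $c$ check every period. By (1), the games in $O$ at which $\limsup|\zeta_t|\ge\varepsilon$ along some best-response history form a set of dimension at most
$$d-\frac{2\varepsilon^2}{2\varepsilon^2+\ell\ln2}.\tag{9}$$

The upper and lower bounds meet. Let $c^*$ be the test that checks in every period whether player 1 plays $a$.

**Corollary 2** *Let $\beta=0$ and let $e$ be a SBLP whose prior satisfies (P).*

- *(a) For every $r>0$,*
$$\dim\{g\in G^{MP}\mid R(c^*,g)\ge r\}=d-\frac r{1+r}.$$
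- *(b) As $\varepsilon\to0$, the games in $G^{MP}$ at which $c^*$ has $\limsup|\zeta_t|\ge\varepsilon$ along some best-response history form a set of dimension $d-2\varepsilon^2/\ln2+O(\varepsilon^4)$.*
- *(c) The test that checks the same event only in periods $1,4,9,\dots$ has $\liminf\zeta_t\ge1/2$ on a set of games of dimension $d$.*

**Proof.** The upper bounds in (a) and (b) are Proposition 3 and (9), with $O=G^{MP}$.

For the lower bounds, apply Proposition 1 with $Z=\emptyset$. At the games described there, $f_t\to1/2$ and $\limsup\bar e_t\le p^*$. Hence $R(c^*,g)\ge\mathrm{kl}(1/2,p^*)$ and $\liminf\zeta_t\ge1/2-p^*$. For (a), choose $p^*<1/2$ with $\mathrm{kl}(1/2,p^*)=r$. For (b), choose $p^*=1/2-\varepsilon$, so that
$$\mathrm{kl}(1/2,p^*)=-\tfrac12\log(1-4\varepsilon^2)=\frac{2\varepsilon^2}{\ln2}+O(\varepsilon^4).$$
For (c), take $p^*=1/2$ and let $Z$ be the set of squares. ■

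Part (c) explains why evidence is measured per period. For a test that checks rarely, even a large error does not lower the dimension.

Finally, the thresholds $d-1$ and $1/2$ in Proposition 2 cannot be improved. In both examples below we take $\nu=\phi_G$, so that $I_k=0$.

**Proposition 4**

- *(a) There are a SBLP with $\beta=0$ and $\dim\phi_G=d-1$, and a test that it fails at $\phi_G$-almost every game.*
- *(b) For every common discount factor $\beta\in(1/2,1)$, there are a SBLP whose prior is uniform on an open cube $O\subset G$, a test $c$, and $r>0$ such that, at every $g\in O$, the test is failed and $R(c,g)\ge r$.*

**Proof.** (a) Consider $2\times2$ games. Let $u_1$ be uniform on $U\cap\{u\mid u(a,a)=u(b,a)\}$. Let $u_2$ be uniform on the part of $U$ where $a$ is strictly dominant for player 2. After every history, player 2 plays $a$ and player 1 tosses a fair coin. This is a SBLP. The history in which both always play $a$ is a best-response history for almost every game, and $c^*$ has error $1/2$ along it.

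(b) Define the *mean* of $\omega\in\{a,b\}^{\mathbb N}$ as $(1-\beta)\sum_{k\ge1}\beta^{k-1}\mathbf 1\{\omega_k=a\}$. Since $[0,\beta]\cup[1-\beta,1]=[0,1]$, every number in $[0,1]$ is a mean, a familiar fact in repeated games (see Sorin 1986). It follows that every number in $(1-\beta,\beta)$ is the mean both of a sequence that starts with $a$ and of one that starts with $b$.

Take a sequence with mean $1/2$ and repeat its first $P$ letters periodically. For large $P$, the resulting sequence $\omega$ has its mean in $(1-\beta,\beta)$. Let $\omega'$ have the same mean as $\omega$ and the other first letter.

Let $S_1=\{a,b,z\}$ and $S_2=\{a,z\}$. Let $u^0$ equal $1/2$ at $(a,a)$ and $(b,a)$, equal $1/4$ at $(z,z)$, and vanish elsewhere. Let $O$ consist of the games in which every entry of $u_1$ and $u_2$ differs from that of $u^0$ by less than $1/32$. Then $O\subset G$.

The players use the following strategies, whatever their payoffs. Player 2 plays $a$. At the start of each cycle of $P$ periods, player 1 tosses a fair coin. On heads she follows $\omega$ for that cycle. On tails she follows $\omega'$ forever and tosses no more. After any departure from these paths, both play $z$ forever.

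Conforming yields more than $1/2-1/32$. Departing yields less than
$$\frac{1-\beta}2+\frac\beta4+\frac1{32}<\frac38+\frac1{32},$$
so it is never optimal. At the start of a cycle, all conforming continuations of player 1 have the same mean, so she is indifferent among them in every game. Also, $(z,z)$ is a strict equilibrium of the stage game. The strategies are therefore a subgame perfect equilibrium of every $g\in O$, and with the uniform prior on $O$ they define a SBLP.

The history in which the coin always shows heads is a best-response history for every $g\in O$. Let $c$ check, in the first period of each cycle, whether player 1 plays $\omega_1$. Along that history $f_t=1$, $\bar e_t=1/2$ and $L_t=N_t$. So the test is failed, and $R(c,g)\ge1/P$. ■

## 4 Conclusions

Turdaliev (1999) treated two extremes. An inspector who knows the game can, on a set of games of positive measure, choose a test that the beliefs fail. An inspector who knows nothing almost surely cannot. Proposition 2 covers the range between them. Outside a set of small dimension, the first $t$ periods of play are determined by about $\gamma t$ binary digits of each payoff. A test can collect little more evidence than the inspector already holds about those digits. For myopic players and distributions of full dimension, any $\gamma>1$ will do, however many players and actions there are.

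The role of the discount factor is also visible. Below $1/2$, the current action outweighs the whole future, so a bonus for an action always favors taking it now. Above $1/2$, two plans that start differently can give the same discounted distribution of outcomes. Every payoff function is then indifferent between them, and payoffs no longer determine play.

Three questions are left open. We have shown that the bound in Proposition 3 is attained only for $\beta=0$, and we do not claim that $\ell$ is optimal when $0<\beta<1/2$. We have not treated $\beta=1/2$. Finally, beyond $2\times2$ games, our examples that attain the bound use priors concentrated on $G^D$. Under a prior of full support the upper bound still holds, but we do not know the exact dimension.

## Appendix A

**Proof of Proposition 1.** Fix $\eta\in(0,p^*)$ and put $\theta=(p^*-\eta)(1-p^*)$.

Since $\phi_G(G^D)=1$, after any history of positive probability the players $i\ge3$ are forecast to play $a$, and players 1 and 2 are forecast to play $a$ or $b$. Write $p$ and $q$ for the forecast probabilities that player 1 and player 2, respectively, play $a$. Let $\Phi$ be the countable set of all values that $p$ and $q$ take at such histories.

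Player 1's gain from playing $a$ rather than $b$ is an affine function $\Delta_1(q)$, and player 2's is an affine function $\Delta_2(p)$. For $g\in G^{MP}$, the function $\Delta_1$ is increasing with a zero $x(g)\in(0,1)$, and $\Delta_2$ is decreasing with a zero $y(g)\in(0,1)$. Thus player 1 strictly prefers $a$ when $x<q$, and player 2 strictly prefers $a$ when $y>p$. The only Nash equilibrium has $p=y(g)$ and $q=x(g)$.

Since $\phi_G\ll m$, Lemma 1(b) shows that $\phi_G(G^1)=1$. Both sides of (2) then sum to one over $H^t$, so (2) is an equality.

*Step 1: a starting history.* The set of $g\in G^{MP}$ with $y(g)\in(p^*-\eta,p^*)$ is open and nonempty, so it has positive prior probability. By Theorems 1 and 2, it contains a game $g^\circ\in G^1$ along whose history the forecasts, and each player's action frequencies, converge to the Nash equilibrium. In particular, players 1 and 2 use both actions infinitely often.

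Let $h^T$ be a long initial segment of that history. It has positive probability, because its cell is a neighborhood of $g^\circ$. Let $q^-$ be the largest forecast $q$ at which player 1 played $b$ during $h^T$, and let $q^+$ be the smallest at which she played $a$. Then $q^-<x(g^\circ)<q^+$, and both bounds tend to $x(g^\circ)$ as $T\to\infty$.

Within $G^D$, her actions during $h^T$ are strict best replies exactly when $\Delta_1(q^-)<0<\Delta_1(q^+)$. This says that $\Delta_1$ is increasing and that its zero $x$ lies in $X_0=(q^-,q^+)$. In the same way, player 2's actions are strict best replies exactly when $\Delta_2$ is decreasing and its zero $y$ lies in an open interval $Y_0$, which shrinks to $y(g^\circ)$ as $T\to\infty$.

The map $g\mapsto(x(g),y(g))$ is a smooth submersion. So a neighborhood of $g^\circ$ in $G^{MP}$ has bi-Lipschitz coordinates $(x,y,\xi)$ that range over an open box $X^\circ\times Y^\circ\times\Xi$. Fix $T$ so large that
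$$X_0\subset X^\circ,\qquad Y_0\subset Y^\circ\cap(p^*-\eta,p^*).$$

Given $h^T$, the thresholds $x$ and $y$ are independent. Denote their distributions by $\mu_1$ and $\mu_2$. There is a constant $\Gamma'$ such that
$$\mu_1(X)\le\Gamma'\,\mathrm{length}(X)\qquad\text{for every open interval }X\subset X_0.\tag{10}$$
Indeed, the slope of $\Delta_1$ is at most 4, so $x\in(q',q'')$ implies $|\Delta_1(q')|\le4(q''-q')$. As a linear functional of $u_1$, $\Delta_1(q')$ has Euclidean norm at least one. Thus $u_1$ lies in a slab of width at most $8(q''-q')$, and (10) follows because the prior density is bounded.

*Step 2: all four profiles remain possible.* We claim that every extension of $h^T$ in which players 1 and 2 use $a$ or $b$, and the others use $a$, has positive probability. We also claim that its cell, within $G^D\cap V(h^T)$, is given by $x\in X$ and $y\in Y$, for open intervals $X\subset X_0$ and $Y\subset Y_0$ with endpoints in $\Phi$.

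Suppose this holds for one such history. By equality in (2), the next forecasts satisfy
$$p=\mu_1(x<q\mid X),\qquad q=\mu_2(y>p\mid Y).$$
If $q\le\inf X$, then $p=0$ and hence $q=1$, a contradiction. If $q\ge\sup X$, then $p=1$ and hence $q=0$, again a contradiction. So $q\in X$. In particular $0<q<1$, which forces $p\in Y$.

All four profiles therefore have positive probability, and they cut $X$ at $q$ and $Y$ at $p$. The claim follows by induction. Moreover, the action $a$ of player 1 multiplies $\mu_1(X)$ by $p>p^*-\eta$, and the action $b$ multiplies it by $1-p>1-p^*$.

*Step 3: a Cantor set of thresholds.* Fix $y\in Y_0\setminus\Phi$, and let player 2 best respond according to this threshold. Each finite word of actions of player 1 then determines an extension of $h^T$, and hence an interval $X$. Distinct words of equal length give disjoint intervals.

Fix $k\ge1$ and divide the periods after $T$ into blocks of length $2k$. Call a word *admissible* if it uses only $a$ in each block that meets $Z$, and uses $a$ exactly $k$ times in every other block. Let $z_j=o(j)$ be the number of the first $j$ blocks that meet $Z$. The number of admissible words of $j$ blocks is
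$$n_j=\binom{2k}{k}^{j-z_j}.$$
By Step 2 and (10), each of their intervals has length at least
$$\lambda_j=\theta^{k(j-z_j)}(p^*-\eta)^{2kz_j}/\Gamma'.$$

Let $\Omega_y$ be the intersection over $j$ of the unions of the closures of these intervals. Choose an infinite admissible word at random, uniformly and independently block by block, and map it to the limit of the left endpoints of its intervals. This defines a probability measure on $\Omega_y$.

An interval whose length is in $[\lambda_{j+1},\lambda_j)$ meets at most two of the closed intervals of stage $j$. Its measure is therefore at most $2/n_j$. Since
$$\frac{\log n_j}{\log(1/\lambda_{j+1})}\longrightarrow\sigma_k:=\frac{\log\binom{2k}k}{k\log(1/\theta)},$$
Theorem 4(a) gives $\dim\Omega_y\ge\sigma_k$. Removing the countable set $\Phi$ does not change this.

*Step 4: back to games.* Let $g$ have coordinates $(x,y,\xi)$ with $y\in Y_0\setminus\Phi$, $\xi\in\Xi$ and $x\in\Omega_y\setminus\Phi$. Then $x$ lies in all the open intervals of one infinite admissible word. So $g$ has a unique best-response history, in which player 1 follows that word after period $T$.

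Admissibility gives (i) and (iii), and Step 2 gives (ii). By Theorem 4(b), these games form a set of dimension at least $d-1+\sigma_k$. Letting $k\to\infty$ and then $\eta\to0$, we find that $\sigma_k$ tends to
$$\frac{2}{-\log\big(p^*(1-p^*)\big)}=\frac1{1+\mathrm{kl}(1/2,p^*)}.\qquad■$$

## Appendix B

**Proof of Lemma 3.** For a checked period $\tau$, let $J_\tau$ be the indicator of the checked event and $p_\tau$ its forecast probability. For $\theta>0$ put
$$F_\theta(h^t)=\prod_{\text{checked }\tau\le t}\frac{\theta^{J_\tau}}{1+(\theta-1)p_\tau}.$$
By Definition 2.2(iii), this is a positive martingale under $\phi_H$ that starts at one. No member of $\mathcal T_N$ extends another, so optional stopping gives
$$\sum_{h^t\in\mathcal T_N}\phi_H(h^t)F_\theta(h^t)\le1.\tag{11}$$
By the inequality of arithmetic and geometric means, on $\mathcal T_N$ we have
$$F_\theta(h^t)\ge\Big(\frac{\theta^{f_t}}{1+(\theta-1)\bar e_t}\Big)^N.\tag{12}$$

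Fix an integer $j\ge0$ and a value $f\in\{0,1/N,\dots,1\}$. Consider a nonempty finite family of histories in $\mathcal T_N$ with $f_t=f$, $\bar e_t\le f$ and $L_t\ge j$. Let $p$ be the largest value of $\bar e_t$ in the family, so that $N\,\mathrm{kl}(f,p)\ge j$. For $\theta\ge1$, inequality (12) remains true on the family with $p$ in place of $\bar e_t$. Since $p\le f$,
$$\sup_{\theta\ge1}\frac{\theta^f}{1+(\theta-1)p}=2^{\mathrm{kl}(f,p)}.$$
By (11), the family has probability at most $2^{-j}$. The same bound then holds for countable families. The case $\bar e_t\ge f$ is symmetric, with $\theta\le1$.

Summing over the two cases and the $N+1$ values of $f$, we see that the histories in $\mathcal T_N$ with $L_t\ge j$ have total probability at most $2(N+1)2^{-j}$. Now group the histories according to the integer part of $L_t$. The sum in the lemma is at most
$$\sum_{j\ge0}2(N+1)2^{-j}\,\frac{2^{j+1}}{(1+j)^2}=\frac{2\pi^2}{3}(N+1)\le7(N+1).\qquad■$$
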